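\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{{\varepsilon}}
\def\acc{{\rm acc}}
\def\dist{{\rm dist}}
\def\range{{\rm range}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cJ{{\cal J}}

\title{The Limit of Stable Methods for Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how accurately the problem
$\min\{\|Ax-b\|:\|x\|_0\le r\}$ can be solved by stable methods when
$A\in\R^{n\times p}$ and $b\in\R^n$ are independent and Gaussian. This is the
test problem on which Lu and Zhang found that their penalty decomposition (PD)
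method and iterative hard thresholding produce nearly identical residuals. We
call an algorithm stable if redrawing one random column of $A$ has a vanishing
effect on its output. Both of these methods are stable for any fixed number of
iterations, and so are polynomials of degree $o(n)$. For $p$ and $r$
proportional to $n$, we show that the smallest relative residual attainable by a
stable algorithm is
\[
\exp\left(-\tfrac12\log^2\tfrac{p}{n-r}+\tfrac12\log^2\tfrac pn\right),
\]
up to an explicit error in the exponent, which is of lower order when $p/n$ is
large or $r/n$ is near one. A forward selection method attains this value in
polynomial time. We also estimate the global minimum and find it to be far
smaller. For $r=\alpha n$ and large $\gamma=p/n$, the two residuals are
$\gamma^{\log(1-\alpha)}$ and $\gamma^{-\alpha/(1-\alpha)}$ up to logarithmic
factors. For $r=(1-\eps)n$ and small $\eps$, the first is quasi-polynomially
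small in $1/\eps$, whereas the second is exponentially small.
\end{abstract}

\section{Introduction}\label{intro}

The basic task of sparse approximation is to represent a vector $b\in\R^n$ as
accurately as possible by a few columns of a dictionary $A\in\R^{n\times p}$,
that is, to solve
\begin{equation}\label{prob}
\min_{x\in\R^p}\{\|Ax-b\|:\ \|x\|_0\le r\}.
\end{equation}
This problem is NP-hard \cite{Na95}. It is usually attacked by $l_1$ relaxation,
by greedy selection, or by local methods such as iterative hard thresholding
(IHT) \cite{BlDa08} and the penalty decomposition (PD) method of Lu and Zhang
\cite{LuZh13}. The theory in \cite{LuZh13} shows, under suitable assumptions,
that PD finds local minimizers. It does not say how good they are, since the
least squares fit on any $r$ generic columns is a local minimizer of
\eqref{prob}.

Solution quality was therefore examined in \cite[Section 5.3]{LuZh13} by
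experiment. There $A$ and $b$ are Gaussian, and the residual is plotted against
$r$. The curves of PD and IHT lie well below that of the $l_1$ relaxation, and
they almost coincide. It is natural to ask whether such methods come close to the
global minimum, or whether they are stopped by a common obstacle. We prove that
there is an obstacle, and we locate it.

Let $p=\lfloor\gamma n\rfloor$ and $r=\lfloor\alpha n\rfloor$, where
$\gamma\ge2$ and $\alpha\in(0,1)$ are fixed and $n\to\infty$. Let $A$ have
independent $N(0,1/n)$ entries, and let $b\sim N(0,I_n)$ be independent of $A$.
Since $\|b\|\approx\sqrt n$, we measure the quality of $x$ by its
\emph{accuracy}
\[
\acc(x)=\log\frac{\sqrt n}{\|Ax-b\|}.
\]
Our results are expressed through the quantities
\begin{equation}\label{param}
\eps=1-\alpha,\qquad \ell=\log\frac1\eps,\qquad
\Lambda=10+\log\frac\gamma\eps,\qquad G=\ell\log\gamma+\frac{\ell^2}2 .
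\end{equation}
We call an algorithm stable if its output moves by $o(\sqrt n)$ in probability
when one random column of $A$ is redrawn. Its running time is not restricted.
Theorems \ref{thm:limit} and \ref{thm:alg} show that the best accuracy of a
stable algorithm for \eqref{prob} is
\begin{equation}\label{main1}
G+O\big((1+\ell)\log\Lambda\big),
\end{equation}
and that it is reached in polynomial time. Theorem \ref{thm:opt} shows that a
global minimizer has accuracy
\begin{equation}\label{main2}
\frac{\alpha\log\gamma+O(1)}{1-\alpha}+O(\log\Lambda).
\end{equation}
The implied constants are absolute. In terms of the relative residual this gives
the following picture, where the bound for the $l_1$ relaxation comes from a
known identity recalled in the Appendix.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $\alpha$ fixed, $\gamma\to\infty$ & $\gamma$ fixed, $\eps\to0$\\
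\hline
$l_1$ relaxation & at least $1-\alpha$ & at least $\eps$\\
best stable algorithm & $\gamma^{\log(1-\alpha)+o(1)}$ &
$\exp(-(\frac12+o(1))\log^2(1/\eps))$\\
global minimum & $\gamma^{-\alpha/(1-\alpha)+o(1)}$ & $\exp(-\Theta(1/\eps))$\\
\hline
\end{tabular}
\end{center}
For $\alpha=0.9$, for instance, the two exponents of $1/\gamma$ are
$2.30\ldots$ and $9$.

Problem \eqref{prob} with Gaussian data was studied in \cite{NaObOkKa16} by the
non-rigorous replica method and by simulation. Lower bounds on the global
minimum by counting subspaces are well known \cite{FlRaGoRa06,AkTa08}, and the
exponent $\alpha/(1-\alpha)$ occurs in \cite{MuMi19} for specially designed
dictionaries. A greedy encoder that uses fresh columns at every stage was
analyzed in \cite{VeSaTa14}, with coefficients fixed in advance. We are not
aware of an earlier limit on the accuracy of a general class of algorithms for
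this problem.

Our impossibility proof belongs to the overlap gap method of Gamarnik and Sudan
\cite{GaSu17}, which was applied to regression with a planted binary signal in
\cite{GaZa22}. From \cite{We22,BrHu21} we take the idea of extracting a ladder of
solutions from a path of instances. From \cite{HuSe25} we take the positivity
argument that keeps an algorithm successful along the path. Sharp thresholds for
problems with many scales have been obtained by the branching version of the
method \cite{HuSe22,HuSeSu26}, for algorithms with dimension-free Lipschitz
constants. The difficulty in \eqref{prob} is that the coefficients are arbitrary
real numbers, spread over many orders of magnitude. Our main observation is that
every solution more accurate than \eqref{main1} has one magnitude at which it is
rigid, and that a single ladder at this magnitude suffices.

The paper proceeds as follows. Subsection \ref{notation} fixes the notation. In
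Section \ref{sec:stable} we define stability and verify it for PD and other
methods. In Section \ref{sec:limit} we prove that no stable algorithm exceeds
\eqref{main1}, and in Section \ref{sec:alg} we attain this value. The global
minimum is estimated in Section \ref{sec:opt}. Section \ref{sec:concl} contains
concluding remarks.

\subsection{Notation}\label{notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the
spectral norm of a matrix. For an index set $S$, $x_S$ and $A_S$ are the
corresponding entries of $x$ and columns of $A$. The operator $\cH_k$ keeps $k$
entries of largest magnitude and sets the others to zero. We write $|v|_s$ for
the root mean square of the $s$ largest magnitudes in $v$. This is a norm, and
$|v|_s\le\|v\|/\sqrt s$. The orthogonal projection onto a subspace $V$ is
$\Pi_V$.

The letters $C,c$ denote positive absolute constants, while $C',c'$ may depend on
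fixed parameters such as $\gamma$ and $\alpha$. Their values may change from line
to line. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in
probability, and ``w.h.p.'' means with probability tending to one. We use
Gaussian concentration and standard bounds on Gaussian matrices \cite{Ve18}
without further comment. In particular, as $\gamma\ge2$, all $n$ singular values
of $A$ lie in $[c\sqrt\gamma,C\sqrt\gamma]$ w.h.p.

\section{Stable algorithms}\label{sec:stable}

In this section we introduce the class of stable algorithms and give examples.
An algorithm is a sequence of measurable maps $x=x_n(A,b,\omega)\in\R^p$, where
$\omega$ is a random seed independent of the data. Let $A'$ arise from $A$ by
replacing a uniformly random column with an independent copy. For a function $v$
of $(A,b,\omega)$, let $v'$ be its value at $(A',b,\omega)$.

\begin{definition}
A vector-valued function $v$ is \emph{stable} if $\|v-v'\|=o_P(\sqrt n)$. It is
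\emph{tame} if in addition $\|v\|=O_P(\sqrt n)$.
\end{definition}

Hard thresholding is discontinuous, so we need to exclude near ties. We say that
a random vector $z$ is \emph{diffuse} if, for every $\theta_0>0$ and every
sequence $\delta_n\to0$,
\[
\sup_{\theta\ge\theta_0}\#\{j:\ \big||z_j|-\theta\big|\le\delta_n\}=o_P(n).
\]

\begin{lemma}\label{lem:ops}
The following statements hold.
\begin{itemize}
\item[(a)] If $v\in\R^p$ and $u\in\R^n$ are tame, then so are $Av$, $A^Tu$ and
$(AA^T+\varrho I)^{-1}u$ for every deterministic $\varrho\ge0$.
\item[(b)] Let $z$ be tame and diffuse, with at most $p$ entries, and let
$k\ge c'n$. Then $\cH_k(z)$ is tame. If the $k$th largest magnitude in $z$ is
w.h.p.\ bounded away from zero, then the index sets kept from $z$ and $z'$
differ in $o_P(n)$ places.
\end{itemize}
\end{lemma}

\begin{proof}
Let $j$ be the redrawn index. As $j$ and $A'_j$ are independent of
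$(A,b,\omega)$, the numbers $v_j$, $A_j^Tu$ and $(A_j')^Tu$ are $O_P(1)$ whenever
$v$ and $u$ are functions of $(A,b,\omega)$ of norm $O_P(\sqrt n)$. Thus
$(A-A')v$ and $(A-A')^Tu$ have norm $O_P(1)$, which proves the first two claims
of (a). The third follows because $w=(AA^T+\varrho I)^{-1}u$ satisfies
\[
w'-w=(A'A'^T+\varrho I)^{-1}\big[u'-u+(A_jA_j^T-A'_jA_j'^T)w\big].
\]

For (b), let $\theta\le\|z\|/\sqrt k=O_P(1)$ be the $k$th largest magnitude in
$z$. Pair each index $i$ kept only from $z$ with an index $j$ kept only from
$z'$, and let $N$ be the number of pairs. In each pair
$|z_j|\le\theta\le|z_i|$ and $|z_i'|\le|z_j'|$. Hence $|z_i|$ and $|z'_j|$ are at
most $\theta+|z_i-z_i'|+|z_j-z_j'|$, and
\[
\|\cH_k(z)-\cH_k(z')\|\le C\|z-z'\|+C\theta\sqrt N .
\]
Choose $\delta_n\to0$ so that only $o_P(n)$ entries of $z-z'$ exceed $\delta_n$
in magnitude. In all but $o_P(n)$ pairs we have
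$\theta\le|z_i|\le\theta+2\delta_n$. So $N=o_P(n)$ on the event
$\theta\ge\theta_0$. Off this event, $\theta\sqrt N\le\theta_0\sqrt p$. Since
$\theta_0$ is arbitrary, (b) follows.
\end{proof}

For problem \eqref{prob}, an inner iteration of PD minimizes
$\frac12\|Ax-b\|^2+\frac\varrho2\|x-y\|^2$ first over $x$ and then over sparse
$y$. It thus has the form
\begin{equation}\label{iter}
y^{l+1}=\cH_{k_l}(z^l),\qquad z^l=y^l+A^TM_l(b-Ay^l),
\end{equation}
with $M_l=(AA^T+\varrho_lI)^{-1}$. IHT corresponds to $M_l=t_lI$. Letting $k_l$
vary allows for warm starts in the cardinality.

\begin{theorem}\label{thm:examples}
The following algorithms are stable.
\begin{itemize}
\item[(a)] Any fixed number of iterations \eqref{iter}, with deterministic
parameters $\varrho_l\ge0$, $t_l=O(1)$ and $k_l\ge c'n$. The starting point is
independent of the data and is a standard Gaussian vector with some or all of
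its entries set to zero.
\item[(b)] Any $v$ with $\E\|v\|^2=O(n)$ that is a polynomial of degree $o(n)$ in
$A$, with coefficients depending on $(b,\omega)$. The same holds for its
rounding $\cH_r(v+\varsigma g)$, where $g$ is an independent standard Gaussian
vector and $\varsigma>0$ is fixed.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ops}, statement (a) follows once each $z^l$ is shown to be
diffuse. Write $A=\tilde AO$, where $\tilde A$ has the law of $A$ and $O$ is an
independent Haar orthogonal matrix, and condition on $\tilde A$ and $b$. The
matrices $M_l$ are then fixed. Iteration $l$ uses $O$ only through $Oy^l$ and
$O^Tw^l$, where $w^l=\tilde A^TM_l(b-\tilde AOy^l)$.

Before the latter product is formed, $O$ is known on the span $V$ of
$y^0,\dots,y^l$ and $z^0,\dots,z^{l-1}$, and it is a uniformly random isometry on
$V^\perp$. Hence $O^Tw^l$ is a vector of $V$ plus a multiple of
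$\Pi_{V^\perp}g^{l+1}$, where $g^{l+1}$ is a new standard Gaussian vector. In
particular $z^l\in V+\R g^{l+1}$. Let $g^0$ be the Gaussian vector underlying
$y^0$. By induction, every entry of $z^l$ has the form
\[
z^l_j=h^T(g^0_j,\dots,g^{l+1}_j),
\]
where $h$ comes from a random list of vectors whose length is bounded in terms of
$l$. For every fixed $h$ and $\delta\le\theta/2$, the magnitude of this linear
form is within $\delta$ of $\theta$ with probability at most $C\delta/\theta$.
The uniform law of large numbers for slabs in $\R^{l+2}$ now shows that $z^l$ is
diffuse.

For (b), decompose $v$ orthogonally according to the set of columns on which each
term depends. If $v$ has degree $D$, these sets have at most $D$ elements, so
$\E\|v-v'\|^2\le(2D/p)\E\|v\|^2=o(n)$. Given $v$, the entries of $v+\varsigma g$
are independent with bounded densities. This vector is therefore diffuse, and
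Lemma \ref{lem:ops} applies.
\end{proof}

\section{A limit on the accuracy of stable algorithms}\label{sec:limit}

In this section we prove that stable algorithms cannot improve on
\eqref{main1}. We first describe very accurate sparse vectors, then estimate the
volume that they occupy, and finally follow the output of an algorithm along a
path of instances. Let $C_1$ be a large absolute constant, and put
\begin{equation}\label{const}
B=C_1\log\Lambda,\qquad \log\frac1{a_*}=G+B(\ell+2)+1,\qquad
\eta=\frac{a_*\eps^3}{100\Lambda},\qquad d_*=n-r .
\end{equation}
Then $\log(1/\eta)\le G+C(1+\ell)\log\Lambda$. In this section a \emph{solution}
is a vector $x$ with $\|x\|_0\le r$ and $\|Ax-b\|\le\eta\sqrt n$.

\subsection{Solutions and their types}

\begin{lemma}\label{lem:regular}
Let $s_*=\lfloor c_0n/\Lambda\rfloor$, where $c_0$ is a small absolute constant.
W.h.p.\ the instance $(A,b)$ is \emph{regular}, in the following sense.
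\begin{itemize}
\item[(a)] Every solution has norm at most $C'\sqrt n$ and has at least $s_*$
entries of magnitude at least $c/\sqrt\Lambda$.
\item[(b)] $\det(A_S^TA_S+\eps^2I)\le e^{-r}(C/\eps)^{d_*}$ whenever $|S|=r$.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $e^{\Lambda n}$ sets $S$ of size $r$, so w.h.p.\ all of them
satisfy $\|A_S\|\le C\sqrt\Lambda$. For a unit vector $v$ we have
$\P(\|Av\|\le2u)\le(Cu)^n$. Apply this to a net of $(C\sqrt\Lambda/u)^r$ unit
vectors on each support, with a small constant $u=c'$. As $r\le\alpha n$, it
follows that w.h.p.\ every $A_S$ has least singular value at least $c'$. This
bounds the norm of a solution.

For $|I|=s_*$, the quantity $\dist^2(b,\range A_I)$ is $\chi^2_{n-s_*}$
distributed, and so exceeds $n/4$ except with probability $e^{-cn}$. For small
$c_0$ this holds w.h.p.\ for all such $I$. Let $I$ index the $s_*$ largest
magnitudes of a solution $x$. Then $\|A_{I^c}x_{I^c}\|\ge\sqrt n/4$, and thus
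$\|x_{I^c}\|\ge c\sqrt{n/\Lambda}$. Since $x$ has at most $n$ nonzero entries,
(a) follows.

For (b), concavity of $\log\det$ and the moments of the Wishart law give
\[
\E\log\det(A_S^TA_S+\eps^2I)\le\log\frac{n!}{d_*!\,n^r}+\frac{\eps^2nr}{d_*-1}
\le-r+d_*\ell+d_*+o(n).
\]
This log-determinant is a $(1/\eps)$-Lipschitz function of the standard Gaussian
matrix $\sqrt nA_S$. It exceeds its mean by $d_*$ with probability at most
$e^{-c'n^2}$, and a union bound finishes the proof.
\end{proof}

We now smooth a solution $x$, so that solutions can be counted by volume. Extend
its support, by a fixed rule, to a set $S$ of size $r$. With an independent
$g\sim N(0,I_r)$ and $\sigma=\eta/\eps$, let $\tilde x$ vanish off $S$ and
satisfy
\begin{equation}\label{smooth}
\tilde x_S=x_S+\sigma(A_S^TA_S+\eps^2I)^{-1/2}g .
\end{equation}
By $dz$ we mean the sum of the Lebesgue measures on all coordinate subspaces of
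dimension $r$.

\begin{lemma}\label{lem:density}
Let $x$ be a solution of a regular instance. The density of $\tilde x$ with
respect to $dz$ is at most
\[
e^{-n/2}(C_2a_*)^{d_*}\,\varphi(Az-b),
\]
where $\varphi$ is the density of $N(0,(1+\eps)\sigma^2I_n)$ and $C_2$ is an
absolute constant that does not depend on $C_1$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:regular}(b), the density is at most
\[
(2\pi e\sigma^2)^{-r/2}(C/\eps)^{d_*/2}\exp\big(-\|A(z-x)\|^2/(2\sigma^2)\big).
\]
Moreover, $\|A(z-x)\|^2\ge\|Az-b\|^2/(1+\eps)-\eta^2n/\eps$. The claim now
follows from the relations $\eta^2n/(\eps\sigma^2)=\eps n\le d_*$,
$(1+\eps)^n\le e^{d_*}$ and $\sigma/\sqrt\eps\le a_*$.
\end{proof}

A \emph{type} is a pair $(a,s)$ of integer powers of two with
$a_*\le a\le e^{-B}$ and $d_*/(2\Lambda)\le s\le n/\Lambda$. The number of types
is bounded independently of $n$. A vector $z$ with exactly $r$ nonzero entries
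\emph{has type} $(a,s)$ if its support splits into a head $H$ and a tail $T$
such that, with $d=n-|H|=|T|+d_*$,
\begin{gather}
\frac d{2\Lambda}\le s\le\frac d\Lambda,\qquad |z_j|\ge a\ \ (j\in H),\qquad
|z_j|\le2a\ \ (j\in T),\label{type1}\\
a_*^{d_*}\prod_{j\in T}\max(|z_j|,a_*)\le(d/p)^{|T|}\,(2ae^{-B})^d.\label{type2}
\end{gather}
Condition \eqref{type2} says that the tail is so small, compared with $a$, that
the freedom to choose its indices does not make up for the volume lost. The next
lemma is where the value $G$ enters.

\begin{lemma}\label{lem:type}
For large $n$, every vector with exactly $r$ nonzero entries has a type.
\end{lemma}

\begin{proof}
Let $u_1\ge u_2\ge\cdots$ be the magnitudes of the entries. For $1\le i\le n$,
let $e^{-\lambda_i}$ be the point of $[a_*,e^{-B}]$ nearest to $u_i$, and let
$\lambda_0=B$. Define $\phi_0=0$ and
\[
\phi_i=\sum_{j=1}^i\frac{\log\frac p{n-j+1}+B}{n-j+1}\quad(1\le i\le r),\qquad
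\phi_i=\phi_r+B\quad(r<i\le n).
\]
Comparison with an integral gives $\phi_r\le G+B\ell+o(1)$. By \eqref{const}, we
have $\lambda_i-\phi_i\ge B=\lambda_0-\phi_0$ for $i>r$. Hence the minimum of
$\lambda_i-\phi_i$ over $0\le i\le n$ is attained at some $k\le r$.

Let $H$ index the $k$ largest magnitudes, let $T$ be the rest of the support, and
let $d=n-k$. For $i>k$ we have $\lambda_i-\lambda_k\ge\phi_i-\phi_k>0$, and
therefore $\max(u_i,a_*)=e^{-\lambda_i}<e^{-\lambda_k}$. Taking $i=n$ gives
$e^{-\lambda_k}\ge e^Ba_*$, which also shows that $u_k\ge e^{-\lambda_k}$ if
$k\ge1$. So \eqref{type1} holds with the power of two
$a\in(e^{-\lambda_k}/2,e^{-\lambda_k}]$ and a suitable $s$. Finally,
\[
\sum_{i=k+1}^n(\lambda_i-\lambda_k)\ge\sum_{i=k+1}^n(\phi_i-\phi_k)
=\sum_{j=k+1}^r\Big(\log\frac p{n-j+1}+B\Big)+d_*B\ge|T|\log\frac pd+dB,
\]
which yields \eqref{type2}.
\end{proof}

\subsection{A volume estimate}

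We next bound the weighted volume of the vectors of a given type that lie at
distance about $a$ from a subspace of bounded dimension. Put
\[
w(v)=(C_2a_*)^{d_*}\Big(\frac n{2\pi e\|v\|^2}\Big)^{n/2}.
\]

\begin{lemma}\label{lem:volume}
Fix $K$ and $R$, and let $n$ be large. Let $(a,s)$ be a type, let
$V\subseteq\R^P$ be a subspace of dimension at most $K$, where $P\ge p$, and let
$\cJ$ be a set of $p$ coordinates. Consider the vectors $z$ of type $(a,s)$ that
are supported in $\cJ$ and satisfy
\[
\|z\|\le R\sqrt n,\qquad a/8\le|\Pi_{V^\perp}z|_s\le a/4 .
\]
The integral of $w(\Pi_{V^\perp}z)\,dz$ over these vectors is at most
$e^{-d_*}$. If the upper bound $a/4$ is dropped, it is at most $2^pe^{-d_*}$.
\end{lemma}

\begin{proof}
Write $v=\Pi_{V^\perp}z$. Fix $m=|T|$, and hence $d=m+d_*$. We treat in turn the
choice of $H$, the entries $z_H$, and the entries $z_T$.

\emph{The choice of $H$.} Fix $T$, and let $y=\Pi_Vz$. Since $|v|_s\le a/4$,
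fewer than $s$ indices satisfy $|z_j-y_j|>a/4$. Any other index of
$\cJ\setminus T$ belongs to $H$ exactly when $|y_j|>a/2$. The set
$\{j\in\cJ:|y_j|>a/2\}$ is determined by the position of $y$ relative to $2p$
hyperplanes of $V$, so it takes at most $(Cp)^K$ values. Thus the number of
possible sets $H$ is at most
\begin{equation}\label{countH}
(Cp)^K(ep/s)^s\le e^{2d+o(n)},
\end{equation}
because $\log(ep/s)\le2\Lambda$ and $s\le d/\Lambda$. Without the upper bound on
$|v|_s$ there are at most $2^p$ sets.

\emph{The head entries.} Fix $H$, $T$ and $z_T$. We claim that
\begin{equation}\label{head}
\int\Big(\frac n{2\pi e\|v\|^2}\Big)^{n/2}dz_H\le
e^{o(n)}\big(C\sqrt\Lambda/a\big)^d,
\end{equation}
where the integral is over $\|z\|\le R\sqrt n$ and $|v|_s\ge a/8$. Let
$E=\R^H\cap V^\perp$. The component of $z_H$ orthogonal to $E$ ranges over a ball
of dimension at most $K$ and volume $e^{o(n)}$, so we may fix it. Then
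$v=v_0+u$, where $v_0\perp E$ is fixed and $u$ ranges over $E$.

We have $c'\sqrt n\le\|v\|\le R\sqrt n$. The domain is therefore covered by
$O(n)$ shells $\lambda^2n\le\|v\|^2\le\lambda^2(n+1)$ with $c'\le\lambda\le R$.
On such a shell the integrand is at most
$2(2\pi\lambda^2)^{-n/2}e^{-\|v\|^2/(2\lambda^2)}$. As
$d\le n-\dim E\le d+K$, the shell contributes at most
\begin{equation}\label{shell}
C'\lambda^{-d}\,e^{-\|v_0\|^2/(2\lambda^2)}\,\P\big(|v_0+\lambda g|_s\ge a/8\big),
\end{equation}
where $g$ is a standard Gaussian vector in $E$. Since $g$ is a projection of a
standard Gaussian vector in $\R^H$, we have
$\mu:=\E|g|_s\le C\sqrt{\log(en/s)}\le C\sqrt\Lambda$. Put $t=a/(8\lambda)$ and
$\beta=\|v_0\|/(\lambda\sqrt s)$. The norm $|\cdot|_s$ is $s^{-1/2}$-Lipschitz,
so the last two factors of \eqref{shell} have product at most
\[
\exp\Big(-\frac s2\big[\beta^2+(t-\mu-\beta)_+^2\big]\Big)
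\le\exp\Big(-\frac s4(t-\mu)_+^2\Big).
\]
Now $\lambda^{-d}=(8t/a)^d$, and
\[
\sup_{t>0}\,t^de^{-s(t-\mu)_+^2/4}\le\big(2\mu+C\sqrt{d/s}\big)^d\le(C\sqrt\Lambda)^d .
\]
This proves \eqref{head}.

\emph{The tail entries.} The integral of $1/\max(|t|,a_*)$ over $[-2a,2a]$ is at
most $C\log(1/a_*)\le CB\Lambda^2$. By \eqref{type2}, the admissible vectors
$z_T$ therefore have volume at most
\begin{equation}\label{tail}
a_*^{-d_*}(d/p)^m(2ae^{-B})^d(CB\Lambda^2)^m .
\end{equation}

There are $\binom pm\le e^d(p/d)^m$ sets $T$. Multiply this number by
\eqref{countH}, \eqref{head}, \eqref{tail} and $(C_2a_*)^{d_*}$. The powers of
$a$, $a_*$ and $p/d$ cancel, and we are left with
\[
e^{o(n)}\big(C\Lambda^{5/2}Be^{-B}\big)^d,
\]
where $C$ does not depend on $C_1$. For large $C_1$ this is at most
$e^{-2d_*+o(n)}$. Summing over $m$ gives both claims.
\end{proof}

\subsection{The main bound}

\begin{theorem}\label{thm:limit}
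There is an absolute constant $C$ such that, for all $\gamma\ge2$ and
$\alpha\in(0,1)$, every stable algorithm $x$ satisfies
\[
\lim_{n\to\infty}\P\Big(\|x\|_0\le r\ \text{ and }\
\acc(x)\ge G+C(1+\ell)\log\Lambda\Big)=0 .
\]
\end{theorem}

\begin{proof}
Suppose that, along a subsequence, $x$ is a solution with probability bounded
away from zero. Call $(A,b,\omega,g)$ a state, where $g$ is the vector in
\eqref{smooth}. For a type $(a,s)$, let $\cE$ be the set of states in which the
instance is regular, $x$ is a solution, $\|g\|\le2\sqrt n$, and $\tilde x$ has
type $(a,s)$. By Lemmas \ref{lem:regular} and \ref{lem:type}, we can choose the
type so that $\P(\cE)\ge q$ for a constant $q>0$. On $\cE$, we obtain from
\eqref{const} and \eqref{smooth} that
\begin{equation}\label{close}
\|\tilde x-x\|\le2\eta\eps^{-2}\sqrt n\le a\sqrt s/32,\qquad
\|\tilde x\|\le R\sqrt n
\end{equation}
for a constant $R$. Let $K=\lceil2\gamma/\eps\rceil$.

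\emph{Step 1: a path of states.} One step of our Markov chain draws $k_n$
independent uniform indices and redraws the corresponding set $J$ of columns. It
also redraws $g$, and it keeps $b$ and $\omega$. The chain is stationary and
reversible. By the triangle inequality, we can let $k_n\to\infty$ so slowly that
$k_n=o(n)$ and the outputs $x,x^+$ at consecutive states satisfy
$\|x-x^+\|=o_P(\sqrt n)$.

Call a step good if both of its states lie in $\cE$ and
\begin{equation}\label{good}
\|x-x^+\|+\|x_J\|+\|x^+_J\|\le a\sqrt s/16 .
\end{equation}
This is a symmetric condition on the two states. Given $J$, $A_{J^c}$, $b$ and
$\omega$, the states are independent and identically distributed, so both lie in
$\cE$ with probability at least $q^2$. The set $J$ is independent of each state
separately, whence $\E[\|x_J\|^2;\cE]\le C'nk_n/p=o(n)$, and likewise for $x^+$.
As $a\sqrt s\ge c'\sqrt n$, a step is good with probability at least $q^2/2$ for
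large $n$.

Let $q_N$ be the probability that $N$ consecutive steps are good. Given the
middle state of a path, its two halves, read outward, are independent with the
same law. Thus $q_{2N}\ge q_N^2$, and
\begin{equation}\label{pathprob}
q_N\ge(q^2/2)^N\qquad\text{when $N$ is a power of two.}
\end{equation}

Divide the steps into epochs of $\lceil C'p/k_n\rceil$ steps. An epoch leaves
$s_*/2$ or more columns untouched with probability at most
$2^pe^{-C's_*/2}\le e^{-p}$, if $C'$ is large. We take $N$ to be a power of two
that covers a large but bounded number of epochs, to be specified in Step 2. Then
$N=o(n)$. By \eqref{pathprob}, with probability $e^{-o(n)}$ all $N$ steps are
good and each epoch leaves fewer than $s_*/2$ columns untouched.

\emph{Step 2: a ladder on the path.} Suppose that this event occurs. Let
$A^0,\dots,A^N$ be the matrices on the path, and collect all their distinct
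columns in one matrix $\bar A\in\R^{n\times P}$. Let $z^t\in\R^P$ be the smoothed
output $\tilde x^t$, placed on the columns that form $A^t$. Thus
$\bar Az^t=A^t\tilde x^t$. By \eqref{close} and \eqref{good},
\begin{equation}\label{slow}
\|z^{t+1}-z^t\|\le a\sqrt s/8 .
\end{equation}
If a full epoch lies between $t$ and $t'>t$, then at least $s_*/2$ of the large
entries in Lemma \ref{lem:regular}(a) at time $t$ sit on columns that are absent
at time $t'$. Since $s_*\ge cs$ and $a\le\Lambda^{-C_1}$, we get from
\eqref{close} that
\begin{equation}\label{far}
|z^t-z^{t'}|_s\ge c/\sqrt\Lambda-a/16\ge a .
\end{equation}
In the same way, $|z^0|_s\ge a$.

Set $t_1=0$ and $V_0=\{0\}$. Given $t_1,\dots,t_i$ with $i<K$, let $V_i$ be the
span of $z^{t_1},\dots,z^{t_i}$, and let $t_{i+1}$ be the first $t>t_i$ with
$|\Pi_{V_i^\perp}z^t|_s\ge a/8$. This time arrives within a bounded number of
epochs. Indeed, consider times in $[t_i,t_{i+1})$ that are separated by full
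epochs. By \eqref{far}, their projections $\Pi_{V_i}z^t$ are at Euclidean distance
at least $3a\sqrt s/4\ge c'\sqrt n$ from one another. They lie in a ball of
radius $R\sqrt n$ and dimension less than $K$, so their number is bounded.

We can therefore fix the number of epochs in Step 1 so that $t_K\le N$. Writing
$v^i=\Pi_{V_{i-1}^\perp}z^{t_i}$, we see from \eqref{slow} that
\begin{equation}\label{ladder}
|v^1|_s\ge a/8,\qquad a/8\le|v^i|_s\le a/4\quad(2\le i\le K).
\end{equation}
We have shown that, with probability at least $e^{-o(n)}$, there are times
$t_1<\dots<t_K\le N$ whose states lie in $\cE$ and satisfy \eqref{ladder}.

\emph{Step 3: ladders are exponentially rare.} Fix the times, and condition on
the indices drawn by the chain. Then $\bar A$ has independent $N(0,1/n)$ entries.
Given also $\bar A$, $b$ and $\omega$, the vectors $z^{t_i}$ are independent. By
Lemma \ref{lem:density} and Fubini's theorem, the probability in question is at
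most
\begin{equation}\label{firstmoment}
\int\big(e^{-n/2}(C_2a_*)^{d_*}\big)^K\
\E\prod_{i=1}^K\varphi(\bar Az^{t_i}-b)\ dz^{t_1}\cdots dz^{t_K}.
\end{equation}
Here $z^{t_i}$ runs over deterministic vectors of type $(a,s)$ and norm at most
$R\sqrt n$, supported on the columns of $A^{t_i}$, subject to \eqref{ladder}.

The vectors $v^i$ are orthogonal, so the vectors $\bar Av^i$ are independent.
Furthermore, $\bar Az^{t_i}-\bar Av^i$ is a linear combination of
$\bar Av^1,\dots,\bar Av^{i-1}$. The density of $\bar Av^i$ is at most
$(2\pi\|v^i\|^2/n)^{-n/2}$, and $\varphi$ has integral one. Averaging over
$\bar Av^K,\dots,\bar Av^1$ in turn, we find that the integrand of
\eqref{firstmoment} is at most $\prod_iw(v^i)$.

Now integrate over $z^{t_K},\dots,z^{t_1}$ in turn, using Lemma
\ref{lem:volume}. After summing over the times, the probability of a ladder is at
most
\[
(N+1)^K\,2^p\,e^{-Kd_*}\le e^{-p}
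\]
for large $n$, because $Kd_*\ge2p$. This contradicts Step 2.
\end{proof}

\begin{remark}
By a union bound, the theorem also covers any data-dependent choice among a
bounded number of stable outputs. In view of Theorem \ref{thm:examples}, it thus
applies to the PD method with any stopping tests, restarts and warm starts, as
long as the total number of iterations does not grow with $n$. That number may
depend on $\gamma$ and $\alpha$ in an arbitrary way.
\end{remark}

\section{Forward selection methods that attain the limit}\label{sec:alg}

In this section we show that Theorem \ref{thm:limit} is sharp. As in
\cite{VeSaTa14}, each stage of our method selects from columns that have not been
looked at before. In addition, it refits all earlier coefficients. This confines
the residual to a subspace of decreasing dimension, in which each new column is
more effective.

\medskip
\noindent{\bf Staged forward selection method for \eqref{prob}:}\\[4pt]
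Let $M=\lceil\Lambda^3\rceil$, $n_i=\lceil\eps^{i/M}n\rceil$ and
$m_i=n_{i-1}-n_i$. Fix disjoint index sets $\cJ_1,\dots,\cJ_M$ with
$|\cJ_i|=m_i+\lfloor p/(2M)\rfloor$. Set $S_0=\emptyset$ and $e^0=b$. For
$i=1,\dots,M$:
\begin{itemize}
\item[1)] Let $T_i$ consist of the $m_i$ indices $j\in\cJ_i$ with the largest
$|A_j^Te^{i-1}|$, and set $S_i=S_{i-1}\cup T_i$.
\item[2)] Let $x^i$ minimize $\|Ax-b\|$ over the vectors supported in $S_i$, and
set $e^i=b-Ax^i$.
\end{itemize}
Return $x^M$.\\
{\bf end}
\medskip

The sets $\cJ_i$ exist because $r+p/2\le p$. Also $|S_M|=r$.

\begin{theorem}\label{thm:alg}
The above method is stable, and w.h.p.\
$\acc(x^M)\ge G-C\ell\log\Lambda$.
\end{theorem}

\begin{proof}
Let $\theta=1-e^{-\ell/M}\le\ell/M\le\Lambda^{-2}$, so that
$m_i/n_{i-1}\to\theta$. Condition on the stages before $i$, and put
$\hat e=e^{i-1}/\|e^{i-1}\|$. The scores $\sqrt nA_j^T\hat e$, $j\in\cJ_i$, are
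independent standard Gaussian variables. If $\zeta$ lists the selected scores,
then
\begin{equation}\label{block}
\sqrt nA_{T_i}=\hat e\zeta^T+W,
\end{equation}
where the columns of $W$ are independent standard Gaussian vectors in
$\hat e^\perp$, independent of the scores.

The fraction of $\cJ_i$ that is selected is at most $2\Lambda n_{i-1}/p$. A
standard Gaussian variable exceeds $t\ge0$ in magnitude with probability at least
$ce^{-t^2/2}/(1+t)$. Hence w.h.p.\ all selected scores satisfy
\[
\zeta_j^2\ge y_i:=\big(2\log(p/n_{i-1})-C\log\Lambda\big)_+ ,
\qquad\text{where } y_i\le2\Lambda .
\]
Project $\sqrt nA_{T_i}\zeta$ onto the orthogonal complement of
$\range A_{S_{i-1}}$. The result has component $\|\zeta\|^2$ along $\hat e$, and
its remaining part has squared norm $\|\zeta\|^2\chi^2_{n_{i-1}-1}$. Fitting
$e^{i-1}$ with this one vector already gives
\[
\log\frac{\|e^{i-1}\|}{\|e^i\|}\ge\frac12\log(1+\theta y_i)-o_P(1)
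\ge\frac\ell M\Big(\log\gamma+\frac{(i-1)\ell}M-C\log\Lambda\Big)-o_P(1).
\]
In the last step we used $\theta y_i\le2/\Lambda$ and
$\theta\ge(1-\Lambda^{-2})\ell/M$. Summing over $i$ proves the bound on the
accuracy.

For stability we need three facts, each of which holds w.h.p.\ for all $i$.

First, $\|e^i\|\ge c'\sqrt n$. This follows from the counting bound in Theorem
\ref{thm:opt}(a) below.

Second, the least singular value of $A_{S_i}$ is at least $c'$, and hence
$\|x^i\|\le C'\sqrt n$. Indeed, by \eqref{block}, projecting $A_{T_i}$ off
$\range A_{S_{i-1}}$ and $\hat e$ leaves an $(n_{i-1}-1)\times m_i$ Gaussian
matrix, whose least singular value is at least $c'$. The fact follows by
induction, since $\|A\|\le C'$.

Third, any $o(n)$ entries of $x^i$ have total norm $o_P(\sqrt n)$, uniformly in
their choice. To see this, fix $h\le i$ and condition on everything up to the
scores of stage $h$. By \eqref{block}, the law of $A_{T_h}$ is invariant under
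right multiplication by an orthogonal matrix $Q$ fixing $\zeta$. This operation
changes no residual and no later selection, and it replaces $x^i_{T_h}$ by
$Q^Tx^i_{T_h}$. So $x^i_{T_h}$ is a multiple of $\zeta$ plus a vector with
uniformly random direction in $\zeta^\perp$. Both parts have the stated property,
because $\zeta$ is a subvector of a standard Gaussian vector and
$\|\zeta\|\ge c'\sqrt n$.

We now show by induction that $x^i$ and $e^i$ are tame and that $S_i$ and $S_i'$
differ in $o_P(n)$ places. If $e^{i-1}$ is tame, the first fact and Lemma
\ref{lem:ops}(a) show that the scores of stage $i$ are tame. By Lemma
\ref{lem:ops}(b), $T_i$ and $T_i'$ differ in $o_P(n)$ places, and hence so do
$S_i$ and $S_i'$. Let $I$ be $S_i\cap S_i'$ without the redrawn index, and let
$\Pi$ project onto $(\range A_I)^\perp$. Then
\[
\Pi b=e^i+\Pi A_{S_i\setminus I}\,x^i_{S_i\setminus I}.
\]
By the third fact, $e^i$ is within $o_P(\sqrt n)$ of $\Pi b$. The same holds for
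$(e^i)'$, so $e^i$ is tame. It follows that $A_I(x^i-(x^i)')_I$ has norm
$o_P(\sqrt n)$. By the second and third facts, $x^i$ is tame.
\end{proof}

For fixed $\alpha$ and large $\gamma$, the same accuracy is reached by
continuation in the cardinality, with no grouping of the columns.

\begin{proposition}\label{prop:warm}
W.h.p.\ the following holds for every sequence $x^0=0,x^1,\dots,x^r$ in which
$x^k$ is supported in a set $S_k$ of size $k$. If
$\|Ax^{k+1}-b\|\le\min_j\dist(b,\range A_{S_k\cup\{j\}})$ for all $k<r$, then
$\acc(x^r)\ge\ell\log\gamma-C\ell\log\Lambda$.
\end{proposition}

\begin{proof}
Let $y=2\log\gamma-C\log\Lambda$, which we may assume to be positive. Fix $S$
with $|S|=k<r$, and condition on $A_S$ and $b$. For $j\notin S$, consider the
projections of $A_j$ and $b$ onto $(\range A_S)^\perp$. Independently over $j$,
their squared cosine is at least $y/(n-k)$ with probability at least
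$4\Lambda/\gamma$, for large $n$. So such a $j$ exists except with probability
$e^{-2\Lambda n}$. There are at most $e^{\Lambda n}$ sets $S$. Hence w.h.p.\
$\acc(x^{k+1})-\acc(x^k)\ge y/(2(n-k))$ for all $k$, and we sum over $k$.
\end{proof}

\begin{remark}
Suppose that the PD method of \cite{LuZh13} is started at a feasible point, and
that its safeguard $\Upsilon$ is the objective value there. Then none of its
accumulation points is worse than that point. Proposition \ref{prop:warm} thus
applies to PD run to convergence for $k=1,\dots,r$, if each warm start adds the
best single column and refits.
\end{remark}

\section{The global minimum}\label{sec:opt}

In this section we prove \eqref{main2}. The upper bound on the accuracy is the
usual counting argument. For the lower bound we combine a second moment
calculation with concentration, as in \cite{Fr90}. The calculation is applied to
unbiased random sparsifications of the minimum norm solution of $Ax=b$, which
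makes the overlaps centered.

\begin{theorem}\label{thm:opt}
Let $x^*$ be a global minimizer of \eqref{prob}. W.h.p.\ the following statements
hold:
\begin{itemize}
\item[(a)] $\acc(x^*)\le(\alpha\log\gamma+2)/\eps$;
\item[(b)] $\acc(x^*)\ge(\alpha\log\gamma-C)/\eps-C\log\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
For $|S|=r$, the variable $\dist^2(b,\range A_S)$ is $\chi^2_{n-r}$ distributed.
It is at most $un$ with probability at most $(eu/\eps)^{(n-r)/2}$. Since
$\log\binom pr\le r\log\gamma+n$ and $1+\ell\le1/\eps$, a union bound gives (a).

For (b), we may assume that $X=\alpha\log\gamma$ exceeds a large absolute
constant, as otherwise $x=0$ suffices. In particular $\alpha\ge1/\Lambda$. Put
$\delta=\eps/\Lambda^2$ and $\bar\alpha=\alpha-2\delta\ge\alpha/2$.

\emph{Step 1: random sparsification.} Let $x^0=A^T(AA^T)^{-1}b$. By rotational
invariance, the direction of $x^0$ is uniform. Given $x^0$, the kernel of $A$ is
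a uniformly random subspace of $(x^0)^\perp$ of dimension $p-n$. W.h.p.\
$\|x^0\|\le C\sqrt{n/\gamma}$, and the set $F$ of indices with
$|x^0_j|\le\beta:=C\sqrt\Lambda/\gamma$ has at least $p-\delta n$ elements. We
condition on such an $x^0$.

Let $\kappa=\bar\alpha n/|F|\le2/\gamma$ and $h=\beta/\kappa\le C\Lambda^{3/2}$.
Define a random vector $x$ with independent entries as follows. For $j\notin F$
let $x_j=x^0_j$. For $j\in F$ let $x_j=0$ with probability $1-\kappa$. Otherwise
let $|x_j|$ be uniform on $[h,2h]$, with an independent sign biased so that
$\E x_j=x^0_j$. The vector $v=(x-x^0)/h$ is supported in $F$, and its entries
there are centered, bounded by $3$, and have variances in $[\kappa,4\kappa]$.
Thus $\nu=\E\|v\|^2\in[\bar\alpha n,4\bar\alpha n]$. W.h.p.,
\begin{equation}\label{typical}
\|x_F\|_0=\bar\alpha n+o(n),\qquad \|v\|^2=\nu+o(n),\qquad
|v^Tx^0|=o(\sqrt n)\|x^0\| .
\end{equation}
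We condition $x$ on \eqref{typical}, with fixed error terms. Then
$\|x\|_0\le r$. Let $\hat v$ be the unit vector along the projection of $v$ onto
$(x^0)^\perp$. For two independent copies $v^1,v^2$, the overlap
$q=(\hat v^1)^T\hat v^2$ equals $(v^1)^Tv^2/\nu+o(1)$.

\emph{Step 2: the law of the overlap.} Before the conditioning on
\eqref{typical}, $(v^1)^Tv^2$ is a sum of independent centered terms bounded by
$9$, with total variance at most $16\kappa\nu$. Bennett's inequality
\cite{Ve18} gives, for fixed $t\in(0,1)$,
\[
\P(|q|\ge t)\le\exp\big(-ct\nu\log(1+ct\gamma)+o(n)\big)\le e^{-ct^2Xn+o(n)}.
\]
For $t\le1-1/X$ we have $-\log(1-t^2)\le4t^2\log X$. As $X$ is large, it follows
that in this range
\begin{equation}\label{bulk}
\P(|q|\ge t)\le e^{o(n)}(1-t^2)^{n/2}.
\end{equation}

Next fix $u\in(0,1/X]$. If $|q|\ge1-u$, then $x^1_F/h$ is within
$3\sqrt{u\alpha n}$ of one of two points $y$ determined by $v^2$. Its support then
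differs from $\{j:|y_j|\ge1/2\}$ in at most $36u\alpha n$ places. Since $uX\le1$,
there are at most $C^n$ such supports. A support of size $k=\bar\alpha n+o(n)$
has probability at most $2\kappa^k$. On it, the entries of $x^1_F/h$ have
densities at most one, and the ball has volume at most $(Cu)^{k/2}$. Therefore
$\P(|q|\ge1-u)\le C^n(\sqrt u/\gamma)^{\bar\alpha n}$. Define $\tau$ by
\[
\tau^{(1-\bar\alpha)/2}=C_3\gamma^{-\bar\alpha}
\]
with a large absolute constant $C_3$. Then $\tau\le1/X$, as $X$ is large, and
\begin{equation}\label{edge}
\P(|q|\ge1-u)\le(u/2)^{n/2}\qquad(\tau\le u\le1/X).
\end{equation}
In particular, \eqref{bulk} holds for all $t\le1-\tau$.

\emph{Step 3: the second moment.} Let $W$ be a standard Gaussian matrix with
$n-1$ rows acting on $(x^0)^\perp$. Its kernel has the conditional law of
$\ker A$. Set $Z=\E_v\exp(-\|W\hat v\|^2/(2\tau))$. Gaussian integration gives
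\[
\E Z=(1+1/\tau)^{-(n-1)/2},\qquad
\frac{\E Z^2}{(\E Z)^2}=\E\Big(1-\frac{q^2}{(1+\tau)^2}\Big)^{-(n-1)/2}.
\]
The quantity in parentheses is at least $\max(1-q^2,\tau/2)$. Use \eqref{bulk} on
an arbitrarily fine finite partition of $[0,1-\tau]$, and \eqref{edge} on
$[1-\tau,1]$. This shows that the ratio is $e^{o(n)}$.

By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability $e^{-o(n)}$. On
this event $\inf_v\|W\hat v\|^2\le\tau n\log(2/\tau)+O(1)$. The function
$\inf_v\|W\hat v\|$ is $1$-Lipschitz in $W$, so w.h.p.\ it is less than
$2\sqrt{\tau n\log(2/\tau)}$. The nonzero singular values of $W$ are w.h.p.\ at
least $c\sqrt p$. We conclude from \eqref{typical} that w.h.p.\ some admissible
$v$ satisfies $\dist(v,\ker A)\le C\sqrt{n\tau\log(2/\tau)/\gamma}$. For the
corresponding $x$,
\[
\|Ax-b\|=h\|Av\|\le C\Lambda^{3/2}\sqrt{n\tau\log(2/\tau)} .
\]
Finally, $1-\bar\alpha=\eps(1+2\Lambda^{-2})$. Hence
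$\frac12\log(1/\tau)\ge(X-C)/\eps$ and
$\log\log(2/\tau)\le\log\Lambda+C/\eps$, and (b) follows.
\end{proof}

\begin{remark}
For every $\gamma\ge2$ and all small $\eps$, we have $\acc(x^*)\ge c/\eps$
w.h.p. Indeed, put $(1-\vartheta)n$ fixed columns into the support and project
them out. What remains is a Gaussian instance with $\vartheta n$ rows, at least
$n$ columns, and $\eps/\vartheta$ in place of $\eps$. Now apply (b) with a small
absolute constant $\vartheta$. This completes the table in Section \ref{intro}.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

We have determined, to leading order, the trade-off between residual and
cardinality that stable methods can achieve on Gaussian instances of
\eqref{prob}. Forward selection is optimal in this class. It is far more accurate
than the $l_1$ relaxation and far less accurate than a global minimizer. As a
by-product, whenever \eqref{main2} exceeds \eqref{main1}, the global minimizer is
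not stable under the replacement of a single column.

Three limitations should be noted. First, Theorem \ref{thm:limit} is
unconditional but does not cover all polynomial-time algorithms. In particular,
we have not shown that PD is stable when its number of iterations grows with $n$.
Second, our error terms are of lower order only when $\gamma$ is large or $\alpha$
is near one, so they do not predict the numerical values of the curves in
\cite{LuZh13}. Third, we do not derive the gap from a standard complexity
assumption. These questions remain open.

\section*{Appendix}

We recall why the $l_1$ relaxation cannot profit from a larger dictionary. Fix
$\lambda>0$, and let $\hat x$ minimize $\frac12\|Ax-b\|^2+\lambda\|x\|_1$. For
Gaussian $A$ the minimizer is almost surely unique. Since $b\sim N(0,I_n)$, the
degrees of freedom formula \cite{ZoHaTi07,TiTa12} states that
$\E\,b^TA\hat x=\E\|\hat x\|_0$. If $\E\|\hat x\|_0\le\alpha n$, then
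\[
(1-\alpha)n\le\E\,b^T(b-A\hat x)\le\big(n\,\E\|A\hat x-b\|^2\big)^{1/2}.
\]
Thus the root mean square residual of $\hat x$ is at least $(1-\alpha)\sqrt n$,
whatever the value of $p$.

\end{document}
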